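# The relative efficiency of sequential tests for Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Brownian motion with two possible drifts, the fraction of the sample saved by testing sequentially is known exactly, and it never exceeds 75%. Is this benchmark optimistic or pessimistic? We show that, at high power, it is the most pessimistic one among all Lévy processes. There is a universal $\alpha_0>0$ such that, for every error bound $\alpha\le\alpha_0$, sequential testing of two simple hypotheses saves at least as much as in the Brownian case, and strictly more if the likelihood ratio has jumps. This holds under each hypothesis in symmetric models, and for the harmonic mean of the two expected sample sizes in general. Some restriction on the power is necessary, since the comparison fails at $\alpha=0.05$. For symmetric models we also give explicit bounds that hold at every power.

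## 1 Introduction

A sequential test stops as soon as the data are convincing, and it therefore needs fewer observations on average than a test whose length is set in advance. The standard model for measuring this gain is a Brownian motion with drift $\pm1$. If both error probabilities are bounded by $\alpha\in(0,\frac12)$, then the fixed sample size and the expected sample size of Wald's sequential probability ratio test (SPRT) are
$$T_\alpha=(\Phi^{-1}(\alpha))^2\qquad\text{and}\qquad \eta(\alpha)=\frac{1-2\alpha}{2}\ln\frac{1-\alpha}{\alpha}.$$
Doerks, Ekström and Wang [7] proved that the **relative efficiency** $f(\alpha)=\eta(\alpha)/T_\alpha$ increases from $\frac14$ to $\frac2\pi$ on $(0,\frac12)$, and they put it forward as a reference point for other testing problems. This raises a question: on which side of the reference point do the other problems lie?

We study this question for Lévy processes, the continuous-time counterpart of i.i.d. samples. The class contains Poisson processes, jump diffusions, and i.i.d. observations of any kind that arrive at the times of a Poisson process.

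The SPRT goes back to Wald [15], and it was carried over to continuous time in [8]. Optimal tests for processes with jumps are determined in [4], [6] and [12]. For asymptotic comparisons with fixed-sample tests, see [1], [3] and [9]. In a given model, the limit of the relative efficiency as $\alpha\to0$ follows from the results of Wald and Chernoff [5]. We are not aware of an earlier result that identifies the worst model at a fixed error bound.

Our main result (Theorem 3.1) states that, once $\alpha$ is below a universal constant, $f(\alpha)$ is the **maximum** of the relative efficiency over all Lévy processes. It is attained only if the log-likelihood ratio is a Brownian motion with drift. Thus the reduction of 75%, which is a ceiling in the Brownian model, is the smallest possible high-power limit in the class. The limits alone do not give the theorem. The gap between them vanishes when the jumps are small, and it then competes with overshoot and skewness. In fact, at $\alpha=0.05$ there are models with arbitrarily small jumps that are worse than Brownian motion (Proposition 3.8).

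We do not determine the largest admissible $\alpha_0$, and the value that our proof would give is very small. For **symmetric** models we therefore add explicit bounds (Theorem 4.1). They guarantee, for example, a reduction of 42% at power 0.99 and of 55% at power 0.999.

Section 2 describes the model and the two kinds of tests. Section 3 contains the main result and its proof, and Section 4 treats symmetric models.

## 2 Testing two hypotheses for a Lévy process

Let $X$ be a Lévy process in $\mathbb R^n$ under each of two measures $\mathbb P_1$ and $\mathbb P_{-1}$. We assume that its two laws are distinct, and equivalent on every $\mathcal F^X_t$. By [13, Theorems 33.1 and 33.2], the log-likelihood ratio
$$L_t=\ln\frac{d\mathbb P_1}{d\mathbb P_{-1}}\Big|_{\mathcal F_t^X}$$
is then a Lévy process under $\mathbb P_a$, $a=\pm1$, with generator
$$\mathcal A_ag(l)=\frac{\sigma^2}{2}\big(g''(l)+ag'(l)\big)+\int\Big(e^{ay/2}\big(g(l+y)-g(l)\big)-2\sinh\tfrac y2\;g'(l)\Big)\nu(dy).\tag{1}$$
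Here $\nu$ is a measure on $\mathbb R\setminus\{0\}$ with $\int(\cosh\frac y2-1)\,\nu(dy)<\infty$. For $0\le\operatorname{Re}s\le1$ we have $\mathbb E_{-1}[e^{sL_t}]=e^{-t\Psi(s)}$, where
$$\Psi(s)=\frac{\sigma^2}{2}s(1-s)+\int2\sinh\tfrac y2\,\Big(s-\frac{e^{sy}-1}{e^y-1}\Big)\nu(dy).$$
On $[0,1]$ the function $\Psi$ is concave, and it vanishes at both endpoints.

We call the model *Brownian* if $\nu=0$, and *symmetric* if $\nu$ is symmetric. The setting of [7] corresponds to $L=2X$, $\sigma^2=4$ and $\nu=0$. Another symmetric example is the *two-Poisson model*. Two independent Poisson processes have intensities $\lambda e^{m/2}$ and $\lambda e^{-m/2}$, and one must decide which is which. Then $\sigma=0$, and $\nu$ has mass $\lambda$ at each of $\pm m$.

A test consists of a stopping time $\tau$, finite under both measures, and a decision $d\in\{-1,1\}$ made at time $\tau$. Independent randomization is allowed. The test has power $1-\alpha$ if $\mathbb P_a(d\ne a)\le\alpha$ for $a=\pm1$.

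### 2.1 Tests with a fixed sample size

Let $S_\alpha$ be the infimum of the constants $T$ for which some test with $\tau=T$ has power $1-\alpha$. The average of the two error probabilities at time $T$ is at least
$$r(T):=\tfrac12\,\mathbb E_{-1}\big[\min\{1,e^{L_T}\}\big].$$
Since $r$ is non-increasing, $r(T)>\alpha$ implies $S_\alpha\ge T$. In a symmetric model, deciding by the sign of $L_T$, with a fair coin at zero, makes both error probabilities equal to $r(T)$.

The two-sided Laplace transform of $\min\{1,e^l\}$ is $1/(s(1-s))$. Inverting it gives
$$r(T)=\frac1{4\pi}\int_{\mathbb R}\frac{e^{-T\Psi(s+i\xi)}}{(s+i\xi)(1-s-i\xi)}\,d\xi,\qquad 0<s<1.\tag{2}$$
In the setting of [7], with $s=\frac12$, this reads
$$\Phi(-\sqrt T)=\frac{e^{-T/2}}{4\pi}\int_{\mathbb R}\frac{e^{-2T\xi^2}}{\frac14+\xi^2}\,d\xi.\tag{3}$$

### 2.2 Sequential tests

The Kullback–Leibler numbers $K_a=a\,\mathbb E_a[L_1]\in(0,\infty]$ satisfy
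$$K_1+K_{-1}=\sigma^2+\int2y\sinh\tfrac y2\;\nu(dy).\tag{4}$$
Consider a test whose two error probabilities are exactly $\alpha$, and write
$$h=\ln\frac{1-\alpha}{\alpha},\qquad D=L_\tau-hd.$$
The change of measure $\mathbb E_1[e^{-L_\tau};d=a]=\mathbb P_{-1}(d=a)$ and Wald's identity show that
$$\mathbb E_1[e^{-D}\mid d]=1\qquad\text{and}\qquad K_1\mathbb E_1[\tau]=2\eta(\alpha)+\mathbb E_1[D],\tag{5}$$
provided that $K_1$ and $\mathbb E_1[\tau]$ are finite. The corresponding statements under $\mathbb P_{-1}$ follow by interchanging the hypotheses, which replaces $L$ by $-L$ and reflects $\nu$.

For $x\ge0$ we write $\tau_x=\inf\{t\ge0:L_t\ge x\}$, which is finite under $\mathbb P_1$.

### 2.3 Dependence on the time scale

Let $\bar y=\max\{-10,\min\{y,10\}\}$, and define a finite, non-zero measure $\mu$ by
$$\mu(\{0\})=\frac{\sigma^2}{4},\qquad \mu(dy)=\tfrac12\,\bar y\sinh\tfrac y2\;\nu(dy)\quad\text{for }y\neq0.$$
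A linear change of time multiplies $\mu$ by a constant, and it leaves quotients of sample sizes unchanged. We may therefore assume that $\mu$ is a probability measure. Then
$$\Psi(s)=\int\psi_y(s)\,\mu(dy),\qquad \psi_y(s):=\frac4{\bar y}\Big(s-\frac{e^{sy}-1}{e^y-1}\Big),\qquad\psi_0(s):=2s(1-s).$$
We measure the distance to the Brownian model by
$$\delta:=\int(y^2\wedge1)\,\mu(dy)\in[0,1].$$
Clearly, $\delta=0$ if and only if the model is Brownian.

## 3 Relative efficiency

We define the relative efficiency of a model by
$$\rho(\alpha):=\frac1{S_\alpha}\inf\frac{2}{1/\mathbb E_1[\tau]+1/\mathbb E_{-1}[\tau]},$$
where the infimum is over tests with power $1-\alpha$. Thus $1/\rho(\alpha)$ is the best speed-up factor $S_\alpha/\mathbb E_a[\tau]$, averaged over the two hypotheses. We write $\rho_{\max}(\alpha)\ge\rho(\alpha)$ for the quantity obtained if the harmonic mean is replaced by the maximum. In a Brownian model both equal $f(\alpha)$, by the optimality of the Neyman–Pearson test and of the SPRT.

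We can now state the main result.

**Theorem 3.1.** *There are universal constants $\alpha_0>0$ and $c_0>0$ such that every model satisfies*
$$\rho(\alpha)\le(1-c_0\delta)f(\alpha)\qquad\text{for all }\alpha\in(0,\alpha_0].$$
*In particular, $\rho(\alpha)\le f(\alpha)$, with equality only for Brownian models. For symmetric models, the same statements hold for $\rho_{\max}$.*

**Remark 3.2.** If $K_{\pm1}<\infty$, then, as $\alpha\to0$, the optimal expected sample sizes are asymptotic to $|\ln\alpha|/K_a$, and $S_\alpha\sim|\ln\alpha|/\max\Psi$ (see [5], [15]). Hence
$$\rho(0+)=\frac{2\max\Psi}{K_1+K_{-1}}.$$
In the two-Poisson model this limit is $\tanh(m/4)/m$, which takes every value in $(0,\frac14)$.

**Remark 3.3.** The same asymptotics rule out two extensions.

- Without symmetry, the harmonic mean cannot be replaced by the maximum or by the arithmetic mean. For a Poisson process with intensity $1$ under $\mathbb P_{-1}$ and $\lambda$ under $\mathbb P_1$, we have $\max\Psi/K_{-1}\to1$ as $\lambda\to\infty$.
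- The theorem fails in discrete time. For a coin with success probability $p$ or $1-p$, the high-power limit of the relative efficiency tends to $\frac12$ as $p\to0$.

The proof of Theorem 3.1 rests on four lemmas. The first two show that jumps increase the fixed sample size by a *fraction* of order $\delta$. The last two show that they increase the sequential sample size by at most an *amount* of order $\delta$. The positive constants $c$ and $C$ may change from line to line. In the lemmas, they and the constants in $O(\cdot)$ are universal. We may assume that $\delta>0$.

The first lemma is a quantitative form of Hoeffding's lemma [10].

**Lemma 3.4.** *There is a universal $c_1\in(0,\frac12)$ such that $\Psi(s)\le\frac12-c_1\delta$ for all $s\in[0,1]$.*

*Proof.* It suffices to show that $\psi_y(s)\le\frac12-c_1(y^2\wedge1)$ for $0<s<1$. This is clear for $y=0$, and since $\psi_{-y}(s)=\psi_y(1-s)$, we may take $y>0$. If $y\ge10$, then $\psi_y(s)\le\frac4{10}$.

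For $0<y<10$, put $p=(e^{sy}-1)/(e^y-1)$ and $g(v)=\ln(1-p+pe^v)$. Then $g(0)=0$, $g'(0)=p$ and $g(y)=sy$. Moreover, $4g''(v)=1-\tanh^2\frac{v-v_0}{2}$ with $v_0=\ln\frac{1-p}p$. By Taylor's formula,
$$\psi_y(s)=\frac4{y^2}\big(g(y)-py\big)=\frac12-\int_0^1(1-u)\tanh^2\frac{uy-v_0}{2}\,du.$$
The points $u\in[0,\frac34]$ with $|uy-v_0|\ge y/4$ form a set of measure at least $\frac14$. The integral is therefore at least $\frac1{16}\tanh^2\frac y8$. ∎

The next proof uses exponential tilting and Fourier inversion, as in [2]. The point is to obtain a relative error of order $\delta$, rather than $\sqrt\delta$, uniformly over lattice and non-lattice models.

**Lemma 3.5.** *There are universal constants $c_2\in(0,1)$ and $T_0\ge1$ such that*
$$r(T)\ge e^{c_2\delta T}\,\Phi(-\sqrt T)\qquad\text{for }T\ge T_0.$$

*Proof.* We will use the formula
$$-\psi_y''(s)=\frac{2y^2e^{(s-1/2)y}}{\bar y\sinh(y/2)}.\tag{6}$$

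*Case 1: $\delta\le\delta_0$,* where $\delta_0$ is a sufficiently small universal constant. Let $T\geq1$. Uniformly for $s\in[\frac14,\frac34]$ we have $\psi_y'(s)=2-4s+O(|y|\wedge1)$, so $\Psi'(s)=2-4s+O(\sqrt\delta)$. Hence $\Psi'$ vanishes at a point $s=\frac12+u$ with $u=O(\sqrt\delta)$.

Fix this $s$ and let $\gamma(dy)=-\psi_y''(s)\mu(dy)$. By (6),
$$-\psi_y''(s)=4+O\big(|u|(|y|\wedge1)+y^2\wedge1\big),\qquad -y^2\psi_y''(s)=O(y^2\wedge1).$$
Consequently,
$$\gamma(\mathbb R)=4+O(\delta),\qquad\int y^2\,\gamma(dy)=O(\delta),\qquad k:=\int y\,\gamma(dy)=O(\sqrt\delta).$$
Since $\Psi'(s)=0$, we have for all real $\xi$
$$\chi(\xi):=\Psi(s+i\xi)-\Psi(s)=\int\frac{1+i\xi y-e^{i\xi y}}{y^2}\,\gamma(dy)=2\xi^2+\frac{ik\xi^3}{6}+O\big(\delta(\xi^2+\xi^4)\big),$$
where the integrand is $\xi^2/2$ at $y=0$. Thus, with $\ell=c/\sqrt\delta$ for a small enough $c$,
$$\operatorname{Re}\chi(\xi)\ge\xi^2\qquad\text{for }|\xi|\le\ell.\tag{7}$$

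We estimate the integral of
$$I(\xi):=\frac{e^{-T\chi(\xi)}}{(s+i\xi)(1-s-i\xi)}.$$
For $|\xi|\le\ell$, the expansion of $\chi$ and (7) give
$$e^{-T\chi(\xi)}=e^{-2T\xi^2}\Big(1-\frac{iTk\xi^3}{6}\Big)+O\big(\delta(1+T\xi^2)^3e^{-T\xi^2}\big).$$
We also have
$$\frac1{(s+i\xi)(1-s-i\xi)}=\frac1{\frac14+\xi^2}\Big(1+\frac{2iu\xi}{\frac14+\xi^2}+O(\delta)\Big).$$
Both corrections of order $\sqrt\delta$ are purely imaginary. Therefore
$$\operatorname{Re}I(\xi)=\frac{e^{-2T\xi^2}}{\frac14+\xi^2}+O\big(\delta(1+T\xi^2)^3e^{-T\xi^2}\big),$$
and the error term integrates to $O(\delta/\sqrt T)$.

For the remaining frequencies, note that
$$\operatorname{Re}\chi(\xi-\xi')=\frac12\int\frac{|e^{i\xi y}-e^{i\xi'y}|^2}{y^2}\,\gamma(dy).$$
Let $J$ be a closed interval of length $\ell$, and let $\xi'$ minimize $\operatorname{Re}\chi$ on $J$. For $\xi\in J$, (7) and Minkowski's inequality yield
$$|\xi-\xi'|\le\sqrt{\operatorname{Re}\chi(\xi-\xi')}\le\sqrt{\operatorname{Re}\chi(\xi)}+\sqrt{\operatorname{Re}\chi(\xi')}\le2\sqrt{\operatorname{Re}\chi(\xi)}.$$
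Hence $\int_J|e^{-T\chi}|\le C/\sqrt T$. The denominator of $I$ has modulus at least $\xi^2$, so
$$\int_{|\xi|>\ell}|I(\xi)|\,d\xi\le\frac C{\sqrt T}\sum_{j\ge1}\frac1{(j\ell)^2}=O\Big(\frac{\delta}{\sqrt T}\Big).$$
The same tail bound holds for the integral in (3), whose total value is at least $c/\sqrt T$. Comparing (2) with (3) and using Lemma 3.4, we obtain
$$r(T)=e^{T(\frac12-\Psi(s))}\,\Phi(-\sqrt T)\,(1+O(\delta))\ge e^{c_1\delta T-C\delta}\,\Phi(-\sqrt T).$$
This gives the claim with $c_2=c_1/4$ if $T_0$ is large enough.

*Case 2: $\delta>\delta_0$.* Put $\epsilon=c_1\delta_0$, and let $s$ maximize $\Psi$ on $[\epsilon,1-\epsilon]$. Under $d\mathbb Q=e^{sL_T+T\Psi(s)}d\mathbb P_{-1}$, the variable $L_T$ has mean $-T\Psi'(s)$. Its variance is $-T\Psi''(s)$, which is at most $CT$ by (6). Since
$$2r(T)=e^{-T\Psi(s)}\,\mathbb E^{\mathbb Q}\big[e^{-\max\{sL_T,(s-1)L_T\}}\big],$$
Jensen's inequality gives
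$$\ln(2r(T))\ge-T\Big(\Psi(s)+\max\{-s\Psi'(s),(1-s)\Psi'(s)\}\Big)-C\sqrt T.$$
If $s$ is an interior point, the maximum is zero. If $s$ is an endpoint, it is at most $\frac{\epsilon}{1-\epsilon}\Psi(s)$ by concavity. By Lemma 3.4, the expression in parentheses is thus at most
$$\frac{\frac12-c_1\delta}{1-\epsilon}\le\frac12-\frac{c_1\delta}2.$$
As $\Phi(-\sqrt T)\le\frac12e^{-T/2}$ and $\delta>\delta_0$, the claim again holds with $c_2=c_1/4$ if $T_0$ is large enough. ∎

We turn to the sequential tests. The next bound is in the spirit of Lorden's inequalities [11], but its right-hand side vanishes in the Brownian limit.

**Lemma 3.6.** *Assume that the jumps of $L$ are bounded by $10$ in modulus. Then, for every $x>0$, the overshoot $R=L_{\tau_x}-x$ satisfies $\mathbb E_1[R^2]\le C_1\delta$, where $C_1$ is universal.*

*Proof.* Let $\nu_1(dy)=e^{y/2}\nu(dy)$ be the Lévy measure of $L$ under $\mathbb P_1$. Since the jumps are bounded, the measures $y^2\nu_1(dy)$, $(e^{-y}-1)^2\nu_1(dy)$ and $\mu(dy)$ are comparable on $\mathbb R\setminus\{0\}$. Also, $\int y^2\mu(dy)\le100\delta$. Define
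$$G(v)=\mathbb E_1\Big[\int_0^{\tau_x}1_{\{x-L_t\le v\}}\,dt\Big].$$

Let $15\sqrt\delta\le v\le25$, so that $\mu([-v,v])\ge\frac12$. Choose a $C^2$ function $F$ on $(0,\infty)$ that vanishes on $[e^{3v},\infty)$ and satisfies
$$1_{[e^{-v},e^{2v}]}\le F''\le1_{[e^{-2v},e^{3v}]}.$$
Then $F$ is bounded and non-negative, and $|F'|\le Cv$. In particular, $F(e^{-R})\le Cv(v+R)$. With $z=e^{x-l}$ and $g(l)=F(z)$, formula (1) becomes
$$\mathcal A_1g(l)=\frac{\sigma^2}2z^2F''(z)+\int\big(F(ze^{-y})-F(z)-z(e^{-y}-1)F'(z)\big)\,\nu_1(dy).$$
By convexity this is non-negative. For $0\le x-l\le v$ it is at least
$$\frac{\sigma^2}2+\frac12\int_{|y|\le v}(e^{-y}-1)^2\,\nu_1(dy)\ge c\,\mu([-v,v])\ge \frac c2.$$
Dynkin's formula therefore gives
$$G(v)\le Cv\big(v+\mathbb E_1[R]\big).\tag{8}$$

A positive overshoot can only be caused by a jump. By the compensation formula,
$$\mathbb E_1[R^2]=\mathbb E_1\Big[\int_0^{\tau_x}\!\!\int\big((L_t+y-x)^+\big)^2\,\nu_1(dy)\,dt\Big]\le\int_{y>0}y^2G(y)\,\nu_1(dy).$$
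Since $G$ is non-decreasing, we may apply (8) with $v=y+15\sqrt\delta$. This yields
$$\mathbb E_1[R^2]\le C\big(\delta+\sqrt\delta\,\mathbb E_1[R]\big).$$
As $R\le10$ and $\mathbb E_1[R]\le\mathbb E_1[R^2]^{1/2}$, the result follows. ∎

The mean overshoot may be of order $\sqrt\delta$, which is too large. We remove its effect by moving the boundaries inwards, as in corrected diffusion approximations [14].

**Lemma 3.7.** *There are universal constants $\alpha_1,C_2>0$ with the following property. In every model there are positive numbers $k_{\pm1}$ with $k_1+k_{-1}=4$ such that, for each $\alpha\le\alpha_1$, some test with power $1-\alpha$ satisfies*
$$k_a\,\mathbb E_a[\tau]\le2\big(\eta(\alpha)+C_2\delta\big),\qquad a=\pm1.$$
*In a symmetric model one can take $k_1=k_{-1}=2$.*

*Proof.* We first reduce to bounded jumps. Let $\lambda_a$ be the rate, under $\mathbb P_a$, of the jumps of $L$ that exceed $10$. Then $\lambda_1\ge e^{10}\lambda_{-1}$, so there is $\kappa\ge0$ with $\lambda_1+\kappa=e^{10}(\lambda_{-1}+\kappa)$. Reduce these jumps to size $10$, and add artificial jumps of size $10$ at the times of an independent Poisson process with rate $\kappa$. Treat the jumps below $-10$ in the same way, and call the resulting process $\bar L$.

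The jumps exceeding $10$ contribute $-(\lambda_1-\lambda_{-1})$ to the coefficient of $g'$ in (1). This difference of rates is unchanged by the construction, and the same is true for the negative jumps. Hence $\bar L$ again has generators of the form (1). It is therefore the log-likelihood ratio of the model in which only $\bar L$ is observed.

The measure $\mu$ of the new model is the image of the old one under $y\mapsto\bar y$. Thus the normalization, the value of $\delta$ and any symmetry are preserved. A test based on $\bar L$ is a randomized test in the original model. We may consequently assume that $L=\bar L$. We then take $k_a=K_a$, and (4) gives $k_1+k_{-1}=4$.

Put $w=2\sqrt{C_1\delta}$, and choose $\alpha_1$ so small that $h-2\sqrt{C_1}\ge\ln2$ for $\alpha\le\alpha_1$. Consider the SPRT that stops when $L$ leaves $(-x_{-1},x_1)$. The boundaries are drawn independently in advance, with $x_a=h-w$ with probability $q_a$, and $x_a=h$ otherwise. Both error probabilities are at most $e^{-(h-w)}\le\frac12$. The functions
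$$g_a(q_1,q_{-1}):=e^h\,\mathbb P_{-a}(d=a)-\mathbb P_a(d=a)=\mathbb E_a\big[e^{h-aL_\tau}-1;\,d=a\big]$$
are continuous on $[0,1]^2$. If $q_a=0$, then $g_a\le0$. If $q_a=1$, then $e^v-1\ge v$ and Lemma 3.6 give
$$g_a\ge w\,\mathbb P_a(d=a)-\sqrt{C_1\delta}\ge0.$$
By the Poincaré–Miranda theorem, $g_1$ and $g_{-1}$ have a common zero. At this point both error probabilities equal $1/(1+e^h)=\alpha$.

For this test, $|D|$ is at most $w$ plus the overshoot, so $|D|\le C$. Lemma 3.6 gives $\mathbb E_a[D^2;d=a]\le C\delta$ for $a=\pm1$. On $\{d=-1\}$ the likelihood ratio $e^{L_\tau}$ is at most one, and hence $\mathbb E_1[D^2]\le C\delta$. By (5),
$$K_1\mathbb E_1[\tau]-2\eta(\alpha)=\mathbb E_1\big[D+e^{-D}-1\big]\le C\,\mathbb E_1[D^2]\le C\delta.$$
The bound under $\mathbb P_{-1}$ follows by interchanging the hypotheses. ∎

*Proof of Theorem 3.1.* Let $\alpha\le\alpha_1$ be so small that $T_\alpha\ge T_0$, and put $T=(1+c_2\delta)T_\alpha$. The Mills ratio bound $\varphi(z)/\Phi(-z)\le z+1/z$ shows that $t\mapsto\ln\Phi(-\sqrt t)$ has derivative at least $-1$ for $t\ge1$. By Lemma 3.5,
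$$r(T)\ge e^{c_2\delta T}e^{-c_2\delta T_\alpha}\,\alpha>\alpha,$$
so $S_\alpha\ge(1+c_2\delta)T_\alpha$.

For the test in Lemma 3.7, the harmonic mean of the expected sample sizes is at most $\eta(\alpha)+C_2\delta$. In a symmetric model, so is their maximum. Thus $\rho(\alpha)$, and in the symmetric case $\rho_{\max}(\alpha)$, is at most
$$f(\alpha)\,\frac{1+C_2\delta/\eta(\alpha)}{1+c_2\delta}.$$
If $\alpha$ is also so small that $\eta(\alpha)\ge2C_2/c_2$, this is at most $(1-c_2\delta/4)f(\alpha)$. None of the restrictions on $\alpha$ depends on the model. ∎

The condition $\alpha\le\alpha_0$ cannot be removed, even for models arbitrarily close to the Brownian one.

**Proposition 3.8.** *If*
$$\frac1{\eta(\alpha)}-\frac1{T_\alpha}>\frac13,\tag{9}$$
*then there are two-Poisson models with arbitrarily small $m$ for which $\rho(\alpha)>f(\alpha)$.*

The left-hand side of (9) is approximately $0.385$ at $\alpha=0.05$ and $0.335$ at $\alpha=0.032$. Hence $\alpha_0<0.032$.

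*Proof.* Take $m=h/(j+\frac12)$ with $j$ a large integer, and $\lambda=1/(m\sinh\frac m2)$. Then $K_1=K_{-1}=2$, and $L$ takes values in $m\mathbb Z$.

Consider any test with power $1-\alpha$. By randomizing its decision, we may assume that both error probabilities equal $\alpha$. The choice of $m$ forces $|D|\ge m/2$. The convex function
$$v\mapsto v+\frac{m}{2\sinh(m/2)}(e^{-v}-1)$$
equals $\frac m2\tanh\frac m4$ at $v=\pm\frac m2$, so it is at least this large at $v=D$. By (5),
$$\mathbb E_a[\tau]\ge\eta(\alpha)+\frac m4\tanh\frac m4=\eta(\alpha)+\frac{m^2}{16}+O(m^4).\tag{10}$$

Next, $\mathcal A_{-1}$ applied to $\frac12\min\{1,e^l\}$ equals $-1/m$ at $l=0$ and vanishes elsewhere on $m\mathbb Z$. Hence
$$-r'(T)=\frac1m\,\mathbb P_{-1}(L_T=0)=\frac1m\,e^{-2\lambda T\cosh(m/2)}I_0(2\lambda T),$$
where $I_0$ is the modified Bessel function. Using $I_0(v)=\frac{e^v}{\sqrt{2\pi v}}\big(1+\frac1{8v}+O(v^{-2})\big)$, we find
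$$-r'(T)=\frac{\varphi(\sqrt T)}{2\sqrt T}\Big(1+m^2\Big(\frac T{96}+\frac1{48}+\frac1{32T}\Big)\Big)+O\big(m^4e^{-T/4}\big)$$
as $m\to0$, uniformly for $T\ge T_\alpha/2$. Integration from $T$ to $\infty$ gives
$$r(T)=\Phi(-\sqrt T)+m^2\varphi(\sqrt T)\Big(\frac{\sqrt T}{96}+\frac1{32\sqrt T}\Big)+O(m^4).$$
It follows that $S_\alpha=T_\alpha+m^2\big(\frac{T_\alpha}{48}+\frac1{16}\big)+O(m^4)$. Together with (10), this yields
$$\frac{\rho(\alpha)}{f(\alpha)}\ge1+\frac{m^2}{16}\Big(\frac1{\eta(\alpha)}-\frac1{T_\alpha}-\frac13\Big)+O(m^4),$$
which exceeds one for large $j$. ∎

## 4 The symmetric case

For symmetric models we can give explicit bounds without any restriction on the power. Write $K=K_1=K_{-1}$ and
$$B=\Psi(\tfrac12)=\frac{\sigma^2}8+\int\big(\cosh\tfrac y2-1\big)\,\nu(dy).$$
By (4) and the inequality $\tanh v\le v$ for $v\geq0$, we have $4B\le K$.

**Theorem 4.1.** *In every symmetric model, and for all $\alpha\in(0,\frac12)$,*
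$$\rho_{\max}(\alpha)\le\frac{3-\ln(4\alpha)}{2T_\alpha}.\tag{11}$$
*If the jumps of $L$ are bounded by $m$ in modulus, then also*
$$\rho_{\max}(\alpha)\le\frac{4B}K\Big(1+\frac{\min\{m^2/8,\,m\}}{2\eta(\alpha)}\Big)f(\alpha).\tag{12}$$

Equality holds in (12) for Brownian models, with $m=0$. The bound (11) is $f(\alpha)+O(1/|\ln\alpha|)$ as $\alpha\to0$, and some of its values are shown in Table 1.

**Table 1.** Guarantees for all symmetric models.

| Power $1-\alpha$ | $f(\alpha)$ | Bound (11) | Guaranteed reduction |
|---|---|---|---|
| 0.95 | 0.490 | 0.852 | 14% |
| 0.99 | 0.416 | 0.575 | 42% |
| 0.999 | 0.361 | 0.447 | 55% |
| 0.9999 | 0.333 | 0.392 | 60% |

The proof uses one estimate for each kind of test.

**Lemma 4.2.** *In a symmetric model, $S_\alpha\ge T_\alpha/(2B)$.*

*Proof.* By symmetry, $\Psi(\frac12+i\xi)$ is real. Since $1-\cos\xi y\le\frac12\xi^2y^2\le4\xi^2(\cosh\frac y2-1)$, we have
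$$\Psi(\tfrac12+i\xi)=B+\frac{\sigma^2\xi^2}2+\int(1-\cos\xi y)\,\nu(dy)\le B(1+4\xi^2).$$
Thus (2) and (3) give $r(T)\ge\Phi(-\sqrt{2BT})$ for every $T$. ∎

**Lemma 4.3.** *In a symmetric model, for every $x\ge0$,*
$$4B\,\mathbb E_1[\tau_x]+4e^x\,\mathbb E_1\big[e^{-L_{\tau_x}}\big]\le x+4.$$

*Proof.* Let $V(v)=4+v$ for $v\ge0$ and $V(v)=4e^v$ for $v\le0$. Fix $y>0$. The difference $V(v)-V(v-y)$ equals $y$ for $v\ge y$, and it is concave in $v\in[0,y]$. For $v\ge0$ it is therefore at least $\min\{y,4(1-e^{-y})\}$. Consequently,
$$e^{y/2}\big(V(v)-V(v-y)\big)-ye^{-y/2}\ge8\big(\cosh\tfrac y2-1\big).\tag{13}$$
Indeed, for the two terms of the minimum, this reduces to $\frac y4\ge\tanh\frac y4$ and $8e^{y/2}\ge8+y$, respectively.

For $\epsilon>0$, let $g(l)=V(x+\epsilon-l)$. This function is positive, and it is affine on a neighbourhood of $(-\infty,x]$. Pairing $y$ with $-y$ in (1) and using (13), we get $\mathcal A_1g\le-4B$ on $(-\infty,x]$. Itô's formula, localization and Fatou's lemma give
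$$4B\,\mathbb E_1[\tau_x]+\mathbb E_1[g(L_{\tau_x})]\le x+\epsilon+4.$$
Since $g(l)\ge4e^{x-l}$ for $l\ge x$, the result follows as $\epsilon\to0$. ∎

*Proof of Theorem 4.1.* Let $p(x)$ be the common error probability of the SPRT with boundaries $\pm x$. For $x=0$, this test stops at once and tosses a fair coin. We have $p(0)=\frac12$ and
$$p(x)\le\mathbb E_1[e^{-L_{\tau_x}}]\le e^{-x}.$$
Given $\epsilon>0$, there is thus an $x\ge0$ with $p(x)\ge\alpha\ge p(x+\epsilon)$. Randomizing between these two tests gives a test whose error probabilities are exactly $\alpha$, and for which $\mathbb E_1[\tau]=\mathbb E_{-1}[\tau]$.

By Lemma 4.3,
$$4B\,\mathbb E_1[\tau]\le x+\epsilon+4-4\alpha e^x\le3-\ln(4\alpha)+\epsilon.$$
Together with Lemma 4.2, this proves (11) as $\epsilon\to0$.

If the jumps are bounded by $m$, then, given $d$, the variable $D$ lies in an interval of length $m+\epsilon$. Since $\mathbb E_1[e^{-D}\mid d]=1$, this interval contains zero, so $\mathbb E_1[D]\le m+\epsilon$. Moreover, Hoeffding's lemma [10] gives
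$$0=\ln\mathbb E_1[e^{-D}\mid d]\le-\mathbb E_1[D\mid d]+\frac{(m+\epsilon)^2}8.$$
Now (12) follows from (5) and Lemma 4.2 as $\epsilon\to0$. ∎

**Remark 4.4.** In the two-Poisson model, with $u=m/4$, the bound (12) reads
$$\frac{\rho_{\max}(\alpha)}{f(\alpha)}\le\frac{\tanh u}{u}\Big(1+\frac{\min\{u^2,2u\}}{\eta(\alpha)}\Big).$$
The right-hand side is less than one whenever $\eta(\alpha)\ge4$. For $u\ge2$, this follows from $1+\frac u2\le u$. For $u\le2$, it holds because
$$\frac{u\coth u-1}{u^2}=\sum_{j\ge1}\frac2{u^2+\pi^2j^2}$$
is decreasing and exceeds $\frac14$ at $u=2$. In this family, the comparison with Brownian motion therefore holds for all $\alpha\le3\cdot10^{-4}$, while it fails at $\alpha=0.032$. The exact threshold, for this family and for the whole class, remains open.
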